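# The best Gram–Schmidt box bound for the lattice programming gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a full-dimensional lattice $\Lambda\subset\mathbb Z^d$ and a vector $\mathbf l\in\mathbb Q^d_{>0}$, every parallelepiped whose $\Lambda$-translates tile $\mathbb R^d$ yields an upper bound for the lattice programming gap $\operatorname{gap}(\Lambda,\mathbf l)$. We prove that the best of these bounds is within a factor $O(d/\log d)$ of the gap, and that this order cannot be improved, even for Frobenius numbers. For covering radii of arbitrary convex bodies the worst-case factor has the same order. For the Euclidean ball it has order $\sqrt{d/\log d}$, and no convex body has a smaller worst-case order.

**Keywords:** lattice programming gap; Gram–Schmidt boxes; covering radius; Korkin–Zolotarev bases; Frobenius numbers

**AMS Subject Classification:** 90C10; 11H31; 11D07; 52C22

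## 1. Introduction and statement of results

Let $\Lambda\subset\mathbb R^d$ be a $d$-dimensional lattice. For a basis $\mathbf b_1,\dots,\mathbf b_d$ of $\Lambda$ put $V_i=\operatorname{span}_{\mathbb R}(\mathbf b_1,\dots,\mathbf b_i)$ and $V_0=\{\mathbf 0\}$. A *box* of $\Lambda$ with *edges* $\mathbf u_1,\dots,\mathbf u_d$ is a set
$$P=[0,1)\mathbf u_1+\dots+[0,1)\mathbf u_d,\qquad \mathbf u_i\in\mathbf b_i+V_{i-1},$$
where the basis is arbitrary. These are exactly the Gram–Schmidt boxes of the bases of $\Lambda$ with respect to all inner products on $\mathbb R^d$. The $\Lambda$-translates of a box tile $\mathbb R^d$ (see [4] and Lemma 2.1 in [2]). By Hajós' theorem [8], every parallelepiped with this property is a box, up to translation and boundary points.

For a convex body $K\subset\mathbb R^d$ let $\rho(K,\Lambda)=\min\{t>0:tK+\Lambda=\mathbb R^d\}$ be the *covering radius*, and let
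$$\beta(K,\Lambda)=\inf\{t>0:\text{a translate of }tK\text{ contains a box of }\Lambda\}.$$
Since boxes tile, $\rho(K,\Lambda)\le\beta(K,\Lambda)$.

For $\Lambda\subset\mathbb Z^d$ and $\mathbf l\in\mathbb Q^d_{>0}$, the *lattice programming gap* of Hoşten and Sturmfels [10] is
$$\operatorname{gap}(\Lambda,\mathbf l)=\max_{\mathbf r\in\mathbb Z^d}\min\{\mathbf l\cdot\mathbf x:\mathbf x\in(\mathbf r+\Lambda)\cap\mathbb Z^d_{\ge0}\}.$$
Put $\Delta_{\mathbf l}=\{\mathbf x\in\mathbb R^d_{\ge0}:\mathbf l\cdot\mathbf x\le1\}$. Extending a theorem of Kannan [11], Aliev [1] showed that
$$\operatorname{gap}(\Lambda,\mathbf l)=\rho(\Delta_{\mathbf l},\Lambda)-\sum_{i=1}^d l_i.\tag{1.1}$$
Hence the best upper bound for the gap obtainable by placing a box in a simplex is
$$\operatorname{box}(\Lambda,\mathbf l)=\beta(\Delta_{\mathbf l},\Lambda)-\sum_{i=1}^d l_i.$$

In [2] Aliev used the box with edges $v_{ii}\mathbf e_i$, where $v_{ii}$ are the diagonal entries of the Hermite normal form of $\Lambda$, to prove
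$$\operatorname{gap}(\Lambda,\mathbf l)\le\sum_{i=1}^d l_i(v_{ii}-1)\le(\det(\Lambda)-1)\|\mathbf l\|_\infty.\tag{1.2}$$
He showed that equality can occur and that the first inequality contains Brauer's bound [5] for the Frobenius number. The same box was later applied to knapsack polyhedra in [3].

For an individual lattice, (1.2) can be far from the truth. If $\det(\Lambda)$ is a large prime $p$, the middle term is at least $(p-1)\min_i l_i$, whereas for fixed $d$ and $\mathbf l$ the gap is typically $O(p^{1/d})$. In this paper we determine, up to an absolute constant, the worst-case loss that remains when the box is chosen optimally. Logarithms are natural unless a base is shown.

**THEOREM 1.1.** *There is an absolute constant $C$ such that for any $d\ge2$, any $\mathbf l\in\mathbb Q^d_{>0}$ and any $d$-dimensional lattice $\Lambda\subset\mathbb Z^d$*
$$\operatorname{gap}(\Lambda,\mathbf l)\le\operatorname{box}(\Lambda,\mathbf l)\le C\frac d{\log d}\operatorname{gap}(\Lambda,\mathbf l).$$

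The order $d/\log d$ is attained by most instances of the Frobenius problem in a natural family. For $\mathbf a\in\mathbb Z^{d+1}_{>0}$ put
$$\mathbf l(\mathbf a)=(a_2,\dots,a_{d+1})^t,\qquad\Lambda(\mathbf a)=\{\mathbf x\in\mathbb Z^d:\mathbf l(\mathbf a)\cdot\mathbf x\equiv0\pmod{a_1}\}.$$
If $\gcd(\mathbf a)=1$, then $\operatorname{gap}(\Lambda(\mathbf a),\mathbf l(\mathbf a))=F(\mathbf a)+a_1$, where $F(\mathbf a)$ is the Frobenius number (see (4.2) in [2]).

**THEOREM 1.2.** *Let $d\ge3$ and let $p$ be a prime, sufficiently large in terms of $d$. Among the integer vectors $\mathbf a$ with $a_1=p$ and $p\le a_2,\dots,a_{d+1}<2p$, a proportion of at least $1-2^{2-d}$ satisfy $\gcd(\mathbf a)=1$ and*
$$\frac{\operatorname{box}(\Lambda(\mathbf a),\mathbf l(\mathbf a))}{\operatorname{gap}(\Lambda(\mathbf a),\mathbf l(\mathbf a))}\ge\frac{\beta(\Delta_{\mathbf l(\mathbf a)},\Lambda(\mathbf a))}{\rho(\Delta_{\mathbf l(\mathbf a)},\Lambda(\mathbf a))}\ge\frac d{800\log d}.$$

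The comparison of $\beta$ with $\rho$ also arises for other bodies. Let $B^d$ be the unit ball of the Euclidean norm $|\cdot|$, and let $\widehat{\mathbf b}_i$ denote the usual Gram–Schmidt vectors. The argument of Kannan and Lovász [12] gives $\beta(K,\Lambda)\le d\,\rho(K,\Lambda)$. For a Korkin–Zolotarev basis, the worst-case error $\frac12(\sum_i|\widehat{\mathbf b}_i|^2)^{1/2}$ of Babai's algorithm [4] is at most $\sqrt d\,\rho(B^d,\Lambda)$ (see [14] and [7]). To our knowledge, the orders $d$ and $\sqrt d$ have not been improved. Xue [22] recently showed that $\sqrt d$ is the correct order for the ball if the edges must be lattice vectors. For boxes, both orders can be lowered.

**THEOREM 1.3.** *Let $\Lambda\subset\mathbb R^d$, $d\ge2$, be a $d$-dimensional lattice.*

(i) *Every convex body $K\subset\mathbb R^d$ satisfies*
$$\beta(K,\Lambda)\le25\frac d{\log d}\,\rho(K,\Lambda).$$

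(ii) *Every Korkin–Zolotarev basis of $\Lambda$ satisfies*
$$\beta(B^d,\Lambda)\le\frac12\Big(\sum_{i=1}^d|\widehat{\mathbf b}_i|^2\Big)^{1/2}\le\frac52\sqrt{\frac d{\log d}}\;\rho(B^d,\Lambda).$$

**THEOREM 1.4.** *For any convex body $K\subset\mathbb R^d$, $d\ge3$, there is a $d$-dimensional lattice $\Lambda\subset\mathbb Z^d$ with*
$$\beta(K,\Lambda)\ge\frac1{150}\sqrt{\frac d{\log d}}\;\rho(K,\Lambda).$$

Thus, up to absolute constants, $\sup_\Lambda\beta(K,\Lambda)/\rho(K,\Lambda)$ is largest for simplices and smallest for ellipsoids. Theorem 1.1 does not follow from Theorem 1.3 and (1.1), because $\sum_i l_i$ can be much larger than the gap.

Our results concern parallelepipeds that tile, and we make no claim that good boxes can be found in polynomial time. Estimates of a different kind, by volumes of projections, determine $\rho(K,\Lambda)$ within a factor $O(\log^3d)$ by Reis and Rothvoss [15], and within $O(\log d)$ by the preprint [21]. The much larger loss in Theorem 1.2 is therefore a feature of boxes.

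## 2. Boxes and Korkin–Zolotarev bases

The volume of a convex set is taken in its affine hull, and a point has volume one. Put $\omega_k=\operatorname{vol}(B^k)$. We will use the standard estimates
$$(4/k)^{k/2}\le\omega_k\le(2\pi e/k)^{k/2}.\tag{2.1}$$
Both $\rho$ and $\beta$ are unchanged when $K$ is translated, or when one invertible linear map is applied to $K$ and $\Lambda$. Let $\Delta=\{\mathbf x\in\mathbb R^d_{\ge0}:\sum_jx_j\le1\}$.

**LEMMA 2.1.** *Let $t$ be the least number such that a translate of $t\Delta$ contains the box $P$ with edges $\mathbf u_i$. Then*
$$\frac12\sum_{i=1}^d\|\mathbf u_i\|_1\le t\le\sum_{i=1}^d\|\mathbf u_i\|_1.$$

PROOF. Write $\mathbf u_i^+$ and $\mathbf u_i^-$ for the positive and negative parts of $\mathbf u_i$. Then
$$t=\sup_{\mathbf x\in P}\sum_jx_j-\sum_j\inf_{\mathbf x\in P}x_j=\sum_i\max\{\|\mathbf u_i^+\|_1,\|\mathbf u_i^-\|_1\}.\qquad\square$$

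Let $\pi_i$ be the orthogonal projection onto $V_{i-1}^\perp$, so that $\widehat{\mathbf b}_i=\pi_i\mathbf b_i$. Let $L=-L$ be a convex body. We call a basis *$L$-reduced* if each $\widehat{\mathbf b}_i$ is a shortest nonzero vector of $\pi_i\Lambda$ in the norm with unit ball $\pi_iL$, and we denote its length in this norm by $t_i$. Such a basis can be constructed one vector at a time. The $B^d$-reduced bases include the Korkin–Zolotarev bases, and for them $t_i=|\widehat{\mathbf b}_i|$.

Given indices $i_1<\dots<i_N$, put $i_{N+1}=d+1$ and
$$W_\nu=\operatorname{span}_{\mathbb R}(\widehat{\mathbf b}_i:i_\nu\le i<i_{\nu+1}),\qquad k_\nu=\dim W_\nu,\qquad L_\nu=(\pi_{i_\nu}L)\cap W_\nu.$$
Let $k=k_1+\dots+k_N$. The next lemma applies Minkowski's theorem to consecutive blocks of a reduced basis, a device also used by Hanrot and Stehlé [9].

**LEMMA 2.2.** *If the basis is $L$-reduced and $t_{i_1},\dots,t_{i_N}\ge\tau>0$, then*
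$$\tau^k\prod_{\nu=1}^N\operatorname{vol}(L_\nu)\le2^k\det(\pi_{i_1}\Lambda).\tag{2.2}$$
*For $L=B^d$ we have*
$$\tau^k\le(2\pi e)^{k/2}\,k^{-(N-1)/2}\,\frac{\det(\pi_{i_1}\Lambda)}{\omega_k}.\tag{2.3}$$

PROOF. The lattice $\pi_{i_\nu}(\Lambda\cap V_{i_{\nu+1}-1})$ spans $W_\nu$ and has no nonzero point in the relative interior of $\tau L_\nu$. By Minkowski's theorem,
$$\tau^{k_\nu}\operatorname{vol}(L_\nu)\le2^{k_\nu}\prod_{i_\nu\le i<i_{\nu+1}}|\widehat{\mathbf b}_i|.$$
Multiplying these inequalities gives (2.2).

The convex function $\sum_\nu x_\nu\log x_\nu$ attains its maximum on $\{x_\nu\ge1,\ \sum_\nu x_\nu=k\}$ at a vertex. Hence $\prod_\nu k_\nu^{k_\nu}\le k^{k-N+1}$. For $L=B^d$, (2.2) and the lower bound in (2.1) now give $\tau^k\le k^{(k-N+1)/2}\det(\pi_{i_1}\Lambda)$. The upper bound in (2.1) turns this into (2.3). $\square$

## 3. Proof of Theorem 1.1

All implied constants in this section are absolute. If the gap is zero, then $\Lambda=\mathbb Z^d$ and the unit cube gives the result. Otherwise put
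$$w_j=l_j/\operatorname{gap}(\Lambda,\mathbf l),\qquad\mathbf h_j=w_j\mathbf e_j,\qquad M=\mathbb Z\mathbf h_1+\dots+\mathbb Z\mathbf h_d,$$
and replace $\Lambda$ by its image under the linear map $\mathbf e_j\mapsto\mathbf h_j$. Then $\Lambda\subset M$ and
$$M=\Lambda+(M\cap\Delta).\tag{3.1}$$
By Lemma 2.1 it suffices to find a box of $\Lambda$ with $\sum_i\|\mathbf u_i\|_1$ at most
$$\sum_{j=1}^dw_j+O(d/\log d).\tag{3.2}$$

Let $V$ be a subspace spanned by vectors of $\Lambda$. A *step* along a vector $\boldsymbol\lambda\in\Lambda\setminus V$ replaces $V$ by $V+\mathbb R\boldsymbol\lambda$. Its *cost* is the minimum of $\|\cdot\|_1$ on $\boldsymbol\lambda+V$.

Any $d$ successive steps from $\{\mathbf 0\}$ produce the subspaces $V_i$ of some basis of $\Lambda$. The vector used in the $i$th step is a nonzero integer multiple of $\mathbf b_i$ modulo $V_{i-1}$. Hence $\mathbf b_i+V_{i-1}$ contains a vector $\mathbf u_i$ with $\|\mathbf u_i\|_1$ at most the cost of that step. So we have to make $d$ steps of total cost at most (3.2).

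We bring in the coordinates in rounds, in order of increasing $w_j$. For an integer $1\le q\le d$ put
$$J_q=\{j:w_j\le1/q\},\qquad s_q=q\log_2(6d/q),\qquad n_q=128\,q^{3/4}d^{1/4}.$$
Since $2\le\log_2(6x)\le4x^{1/4}$ for $x\ge1$, we have
$$2q\le s_q\le n_q/32.\tag{3.3}$$
Write $\mathbb R^J$ for the coordinate subspace with index set $J$, and let
$$Y_q=\{\mathbf y\in M\cap\mathbb R^{J_q}:\|\mathbf y\|_1\le2,\ |\mathbf y|^2\le2/q\}.$$

**LEMMA 3.1.** *The lattice $M$ is a union of at most $2^{s_q}$ translates of $\Lambda+Y_q$.*

PROOF. Assign to $\mathbf x\in M\cap\Delta$ the vector $(\lfloor qx_1\rfloor,\dots,\lfloor qx_d\rfloor)$. It takes at most $\binom{d+q}q\le(2ed/q)^q\le2^{s_q}$ values. If two points receive the same vector, their difference $\mathbf y$ satisfies $\|\mathbf y\|_\infty<1/q$ and $\|\mathbf y\|_1\le2$. As $y_j\in w_j\mathbb Z$, it follows that $\mathbf y\in Y_q$. Now use (3.1). $\square$

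A *state* is a pair $(J,V)$, where $V\subset\mathbb R^J$ is spanned by vectors of $\Lambda$. With it we associate the space $E=\mathbb R^J\cap V^\perp$, the *defect* $k=\dim E$, and the lattice $\Gamma$ obtained by projecting $\Lambda\cap\mathbb R^J$ orthogonally onto $E$. The compact group
$$G(J,V)=(\mathbb R^J+M)/(V+\Lambda)$$
is a finite union of cosets of the torus $E/\Gamma$. We normalise its Haar measure to agree with Lebesgue measure on this torus. For $k=0$ this is the counting measure.

In the next two lemmas $q$ is a power of two with $d^{9/20}<q\le d$. We write $s=s_q$, $n=n_q$ and $R=10\sqrt n/q$. A state is *admissible* if $J_q\subset J\subset J_{q/2}$ and $k\le n$. It is *separated* if, in addition, all nonzero vectors of $\Gamma$ are longer than $R$.

Every admissible state satisfies
$$\det(\Gamma)\le\operatorname{vol}G(J,V)\le2^s\omega_k\Big(\frac{\sqrt{2q}+\sqrt k}q\Big)^k\le2^s\omega_k(R/5)^k.\tag{3.4}$$
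To see this, choose $k$ of the vectors $\mathbf h_j$, $j\in J$, that form a basis of $\mathbb R^J/V$. They are orthogonal and have length at most $2/q$. By rounding coefficients, every point of $\mathbb R^J+M$ is congruent modulo $V$ to a point of $M$ plus a vector of $\mathbb R^J$ of length at most $\sqrt k/q$. Lemma 3.1 then covers $G(J,V)$ by at most $2^s$ translates of the image of a ball in $E$ of radius $(\sqrt{2q}+\sqrt k)/q$. The last inequality follows from $2q\le n$ and $k\le n$.

**LEMMA 3.2.** *From any admissible state $(J,V)$ one can reach a separated state $(J,V')$ by steps of total cost $O(d^{7/8}q^{1/8}/\log d)$. Every separated state has defect at most $s$.*

PROOF. Take a Korkin–Zolotarev basis of $\Gamma$. Make steps along lifts of its vectors to $\Lambda\cap\mathbb R^J$, in order, stopping just before the first Gram–Schmidt length that exceeds $R$, if there is one. The resulting state is separated. Let $R\ge\tau_1\ge\tau_2\ge\cdots$ be the Gram–Schmidt lengths used, sorted by size. The total cost is at most $\sqrt d\sum_N\tau_N$.

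Each projection $\pi_i\Gamma$ is the lattice of an admissible state and so satisfies (3.4). Apply (2.3) to $\Gamma$ and the indices of $\tau_1,\dots,\tau_N$. Since $\sqrt{2\pi e}<5$, for some $k$ with $N\le k\le n$ we get
$$(\tau_N/R)^n\le(\tau_N/R)^k\le2^sk^{-(N-1)/2}\le2^nN^{-(N-1)/2}.$$
Thus $\tau_N\le2Rn^{-(N-1)/(4n)}$ for $N\ge\sqrt n$, and
$$\sum_N\tau_N\le R\sqrt n+2R\sum_{N\ge1}n^{-(N-1)/(4n)}=O(Rn/\log n).$$
The cost bound follows, because $\sqrt d\,Rn=O(d^{7/8}q^{1/8})$ and $\log n\ge\frac14\log d$.

For a separated state, $\det(\Gamma)\ge\omega_k(R/2)^k$. By (3.4), $(5/2)^k\le2^s$, so $k\le s$. $\square$

In the next lemma we apply Lemma 3.2 to a small selection of the new coordinates, and show that each of the others can be added at a cost close to $w_j$. The selection is an entropy version of choosing a maximal dissociated set, as in additive combinatorics.

**LEMMA 3.3.** *Put $T=J_{q/2}\setminus J_q$. From any admissible state $(J_q,V)$ one can reach a state with index set $J_{q/2}$ and defect at most $s$, by steps of total cost at most*
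$$\sum_{j\in T}w_j+O\Big(\frac{|T|+d^{7/8}q^{1/8}}{\log d}\Big).$$

PROOF. By Lemma 3.2 we may assume that $(J_q,V)$ is separated, with defect $k\le s$. Let $X$ be uniformly distributed on the ball of radius $\sqrt k/q$ about the origin in $E$. For $S\subset T$ put
$$X_S=X+\sum_{j\in S}\varepsilon_j\mathbf h_j,$$
where the $\varepsilon_j$ are uniform on $\{0,1\}$ and all variables are independent. Let $H(S)=-\int f\log f$, where $f$ is the density of the image of $X_S$ in $G=G(J_q,V)$.

The ball maps injectively to $G$, so $H(\emptyset)$ is the logarithm of its volume. Also $H(S)\le\log\operatorname{vol}G$. By (3.4) and (3.3),
$$H(S)-H(\emptyset)\le s+k\log\big(1+\sqrt{2q/k}\big)\le s+\sqrt{2qk}\le2s,\tag{3.5}$$
where the term containing the logarithm is omitted for $k=0$.

Let $\delta_j(S)$ be the total variation distance between the images of $X_S$ and $X_S+\mathbf h_j$ in $G$. For $j\notin S$, the difference $H(S\cup\{j\})-H(S)$ is the mean of the relative entropies of these two distributions with respect to their average. By Pinsker's inequality it is at least $\delta_j(S)^2/2$.

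Put $\delta=\sqrt{8s/n}\le1/2$. Starting from $S=\emptyset$, add to $S$ an index $j\in T\setminus S$ with $\delta_j(S)>\delta$ as long as one exists. By (3.5) the final set satisfies
$$|S|\le4s/\delta^2=n/2,\qquad\delta_j(S)\le\delta\quad(j\in T\setminus S).$$
The state $(J_q\cup S,V)$ is admissible. Use Lemma 3.2 to pass to a separated state $(J_q\cup S,V')$, with space $E'$ and group $G'$.

Let $Z$ be the orthogonal projection of $X_S$ onto $E'$. The summands of $X_S$ are independent and lie in mutually orthogonal subspaces. Hence $Z$ has variance at most $q^{-2}$ in every direction, and
$$|Z-\mathbb EZ|\le\sqrt{k+|S|}/q\le R/10.$$

Fix $j\in T\setminus S$. The natural homomorphism $G\to G'$ does not increase total variation, so the images of $Z$ and $Z+\mathbf h_j$ in $G'$ are at distance at most $\delta<1$. Their supports therefore meet. This gives a vector $\mathbf v_j\in E'$ with
$$\mathbf h_j-\mathbf v_j\in V'+\Lambda,\qquad|\mathbf v_j|\le R/5.\tag{3.6}$$

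We claim that $\mathbf v_j$ is in fact much shorter. Both $Z$ and $Z+\mathbf v_j$ lie in one ball of radius $3R/10$ in $E'$, which maps injectively to $G'$. So their total variation distance in $E'$ is also at most $\delta$. Put $m=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$. By the triangle inequality, the distance between $Z$ and $Z+m\mathbf v_j$ is at most $1/2$. If $\mathbf v_j\ne\mathbf 0$, Chebyshev's inequality in the direction of $\mathbf v_j$ shows that this distance is at least $1-4/(qm|\mathbf v_j|)^2$. Hence $|\mathbf v_j|\le3/(qm)\le12\delta/q$. Since $q>d^{9/20}$,
$$\|\mathbf v_j\|_1^2\le d|\mathbf v_j|^2=O\Big(\frac{ds}{nq^2}\Big)=O(d^{3/4}q^{-7/4}\log d)=O(d^{-3/80}\log d).$$
In particular $\|\mathbf v_j\|_1=O(1/\log d)$.

By (3.6) there is a vector $\boldsymbol\lambda_j\in\Lambda\cap(\mathbf h_j-\mathbf v_j+V')$. Its only nonzero coordinate outside $J_q\cup S$ is the $j$th. We can therefore make successive steps along all $\boldsymbol\lambda_j$, $j\in T\setminus S$, each of cost at most $w_j+O(1/\log d)$. With index set $J_{q/2}$, the resulting state has defect $\dim E'\le s$. $\square$

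The largest power of two $q\le d$ exceeds $d^{9/20}$, and for this $q$ the state $(J_q,\{\mathbf 0\})$ is admissible. Starting there, apply Lemma 3.3 to all powers of two in $(d^{9/20},d]$ in decreasing order. This is possible because $s_q\le n_q/32\le n_{q/2}$. The sets $T$ are disjoint, and the numbers $d^{7/8}q^{1/8}$ have sum $O(d)$.

From now on let $q$ be the largest power of two not exceeding $d^{9/20}$, and let $s=s_q$. We have reached a state $(J_q,V)$ of defect at most $s_{2q}\le2s$, at a cost of at most
$$\sum_{j\in J_q}w_j+O(d/\log d).\tag{3.7}$$

**LEMMA 3.4.** *From this state one can reach the subspace $\mathbb R^d$ by steps of total cost at most $\sum_{j\notin J_q}w_j+O(s^2)$.*

PROOF. We work in the finite group $M/\Lambda$. By Lemma 3.1 the image $Y$ of $Y_q$ has density at least $2^{-s}$. If a set $A$ misses a proportion $\eta$ of the group, then by averaging some set $A\cup(A+\mathbf z)$ misses a proportion at most $\eta^2$. Put $m=\lceil s\rceil$. By (3.1) there are $\mathbf z_1,\dots,\mathbf z_m\in M\cap\Delta$ such that
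$$A=Y+\{\mathbf 0,\mathbf z_1\}+\dots+\{\mathbf 0,\mathbf z_m\}$$
misses a proportion at most $(1-2^{-s})^{2^m}<1/2$. Consequently $A+A=M/\Lambda$.

Let $T$ consist of the indices outside $J_q$ that occur in the support of some $\mathbf z_i$, and put $J=J_q\cup T$. Then $\sum_{j\in T}w_j\le m$, so $|T|\le qm$. Also $w_j\le1$ for $j\in J$. Since $A+A=M/\Lambda$, every class has a representative in $M\cap\mathbb R^J$ of $\ell_1$-norm at most $2m+4$. Fix such representatives, taking $\mathbf 0$ for the zero class.

First go through $T$ in order of nondecreasing $w_j$, maintaining a set $S$ that is initially empty. Put $Y_S=Y+\sum_{i\in S}\{\mathbf 0,\mathbf h_i\}\subset M/\Lambda$. If $Y_S$ and $Y_S+\mathbf h_j$ are disjoint, add $j$ to $S$. This doubles $|Y_S|$, so $|S|\le s$ throughout. Otherwise $\Lambda$ contains a vector
$$\mathbf h_j+\mathbf y-\mathbf y'+\sum_{i\in S}\theta_i\mathbf h_i,\qquad\mathbf y,\mathbf y'\in Y_q,\quad\theta_i\in\{0,\pm1\}.$$
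Its $j$th coordinate is nonzero, while this coordinate vanishes on the current subspace. Make a step along it, at a cost of at most $4+(s+1)w_j$. These steps cost at most $4qm+(s+1)m=O(s^2)$ in total. They lead to a state with index set $J$ and defect at most $3s$.

Next consider the vectors $\mathbf x\pm\mathbf h_j-\mathbf x'\in\Lambda$, where $j\in J$ and $\mathbf x,\mathbf x'$ are among the fixed representatives. They generate $\Lambda\cap\mathbb R^J$: write a vector of this lattice as a sum of terms $\pm\mathbf h_j$, and telescope through the representatives of the partial sums. They have $\ell_1$-norm $O(s)$, so at most $3s$ further steps, of total cost $O(s^2)$, reach the subspace $\mathbb R^J$.

Finally, $\mathbf h_j\in\Lambda+\mathbb R^J$ for each $j\notin J$. So each remaining coordinate is added by a step of cost at most $w_j$. $\square$

We have $s^2=O(d^{9/10}\log^2d)=O(d/\log d)$. By (3.7) and Lemma 3.4 the total cost is at most (3.2), which proves Theorem 1.1.

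## 4. Proofs of Theorems 1.2 and 1.4

Fix $d\ge3$ and let $k$ be the largest power of two not exceeding $d/\log d$. Then
$$2\le k<d,\qquad k\ge\frac d{2\log d},\qquad k^k\le e^d.\tag{4.1}$$
Let $a_1=p$ be prime, choose $a_2,\dots,a_{d+1}$ independently and uniformly from $\{p,\dots,2p-1\}$, and put $\Lambda=\Lambda(\mathbf a)$. We have $\gcd(\mathbf a)=1$ with probability $1-p^{-d}$. In this section asymptotic notation refers to $p\to\infty$, with all other data fixed.

The first lemma is a discrete form of Rogers' argument for coverings by random lattices (see [16] and [20]).

**LEMMA 4.1.** *For any convex body $K\subset\mathbb R^d$, with probability at least $1-2^{1-d}-o(1)$,*
$$\rho(K,\Lambda)\le5\big(p/\operatorname{vol}(K)\big)^{1/d}.$$

PROOF. Put $r=2(p/\operatorname{vol}(K))^{1/d}$ and $S=rK\cap\mathbb Z^d$. Then $|S|=(2^d+o(1))p$, and for large $p$ the points of $S$ are distinct modulo $p$. Let $\varphi(\mathbf x)$ be the residue of $\mathbf l(\mathbf a)\cdot\mathbf x$ modulo $p$, and let $\xi$ be an independent uniform residue. The events $\varphi(\mathbf x)=\xi$, $\mathbf x\in S$, have probability $1/p$ and are pairwise independent. By Chebyshev's inequality, the probability that none of them occurs is at most $p/|S|$.

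By Markov's inequality, $\varphi(S)$ contains more than half of the residues with probability at least $1-2p/|S|$. In that case $\varphi(S+S)$ contains all residues, so $\mathbb Z^d\subset2rK+\Lambda$. Hence $\rho(K,\Lambda)\le2r+\rho(K,\mathbb Z^d)\le5r/2$ for large $p$. $\square$

First moment estimates are known to exclude sublattices of small determinant in a random lattice (see [6] and [19]). For the ball, they already imply a lower bound of the order stated in Theorem 1.4. For other bodies we need to control the edges of a box, which are not lattice vectors. We do so by rounding.

**LEMMA 4.2.** *Let $\|\cdot\|_*$ be a norm on the real $d\times k$ matrices whose unit ball has volume $v$. Suppose that $\|U\Theta\|_*\le\frac12\|U\|_*$ whenever the entries of the $k\times k$ matrix $\Theta$ are at most $1/(2k)$ in absolute value. For fixed $t>0$, the probability that some box of $\Lambda$ satisfies*
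$$\|(\mathbf u_1,\dots,\mathbf u_k)\|_*\le tp^{1/d}$$
*is at most $(5t/2)^{kd}v+o(1)$.*

PROOF. Consider such a box, its basis $\mathbf b_1,\dots,\mathbf b_d$ and the lattices $\Lambda_i=\Lambda\cap V_i$. The translates of $\sum_{j<i}[-\frac1{2k},\frac1{2k}]\mathbf u_j$ by $\frac1k\Lambda_{i-1}$ cover $V_{i-1}$. So for $i\le k$ there are vectors $\mathbf u_i'$ with
$$\mathbf u_i'\in\mathbf b_i+\tfrac1k\Lambda_{i-1},\qquad\mathbf u_i'-\mathbf u_i\in\sum_{j<i}\big[-\tfrac1{2k},\tfrac1{2k}\big]\mathbf u_j.$$
The matrix $U'=(\mathbf u_1',\dots,\mathbf u_k')$ has norm at most $\frac32tp^{1/d}$.

For $i=1,\dots,k$ in turn, add a suitable vector of $\Lambda_{i-1}$ to $\mathbf b_i$. In this way we arrange that $U'=AQ$, where $A=(\mathbf b_1,\dots,\mathbf b_k)$ and $Q$ is upper triangular, with unit diagonal and all other entries in $\{0,\frac1k,\dots,\frac{k-1}k\}$. By (4.1) there are at most $k^{k^2/2}\le e^{kd/2}$ such matrices $Q$.

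Fix $Q$. Since $\det Q=1$, the number of integer matrices $A$ with $\|AQ\|_*\le\frac32tp^{1/d}$ is
$$\big((3t/2)^{kd}v+o(1)\big)p^k.$$
Their $k\times k$ minors are $O(p^{k/d})=o(p)$. Hence, for large $p$, those of rank $k$ also have rank $k$ modulo $p$. The columns of any one such matrix all lie in $\Lambda$ with probability $p^{-k}$. Summing over $A$ and $Q$, and using $3\sqrt e/2<5/2$, we obtain the lemma. $\square$

To prove Theorem 1.2, take $\|U\|_*=\sum_{i\le k}\|\mathbf u_i\|_1$. This norm satisfies the hypothesis of Lemma 4.2, and
$$v=2^{kd}/(kd)!\le(2e/(kd))^{kd}.$$
For $t=kd/30$ the exceptional probability is at most $2^{-kd}+o(1)$. We also apply Lemma 4.1 to $\Delta$, using $\operatorname{vol}(\Delta)^{-1/d}=(d!)^{1/d}\le(d+1)/2\le2d/3$. By Lemma 2.1, for large $p$, with probability at least $1-2^{2-d}$ we have $\gcd(\mathbf a)=1$ and
$$\beta(\Delta,\Lambda)\ge\frac{kd}{60}\,p^{1/d},\qquad\rho(\Delta,\Lambda)\le\frac{10d}3\,p^{1/d}.$$
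Since $\frac1{2p}\Delta\subset\Delta_{\mathbf l(\mathbf a)}\subset\frac1p\Delta$, this gives
$$\frac{\beta(\Delta_{\mathbf l(\mathbf a)},\Lambda)}{\rho(\Delta_{\mathbf l(\mathbf a)},\Lambda)}\ge\frac{\beta(\Delta,\Lambda)}{2\rho(\Delta,\Lambda)}\ge\frac k{400}\ge\frac d{800\log d}.$$
The fraction on the left is at least one, and the gap is positive. Subtracting $a_2+\dots+a_{d+1}$ from its numerator and denominator therefore cannot decrease it. In view of (1.1), Theorem 1.2 follows.

To prove Theorem 1.4, scale $K$ to volume one and put $L=K-K$. The Rogers–Shephard inequality [17] gives
$$\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K).\tag{4.2}$$
Let $\|U\|_*$ be the least $r\ge0$ with $U[-1,1]^k\subset rL$. This norm satisfies the hypothesis of Lemma 4.2, because $\Theta[-1,1]^k\subset[-\frac12,\frac12]^k$. If a box lies in a translate of $rK$, then the matrix of its first $k$ edges has norm at most $r$.

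As $k$ is a power of two, there is a $k\times k$ Hadamard matrix $H$. The map $U\mapsto UH$ multiplies volume by $|\det H|^d=k^{kd/2}$. If $\|U\|_*\le1$, all columns of $UH$ lie in $L$. Hence
$$v\le k^{-kd/2}\operatorname{vol}(L)^k\le(4/\sqrt k)^{kd}.$$
For $t=\sqrt k/20$ the exceptional probability in Lemma 4.2 is again at most $2^{-kd}+o(1)$. Together with Lemma 4.1, this yields for large $p$ a lattice with
$$\beta(K,\Lambda)\ge\frac{\sqrt k}{20}\,p^{1/d}\ge\frac{\sqrt k}{100}\,\rho(K,\Lambda).$$
Theorem 1.4 now follows from (4.1).

## 5. Proof of Theorem 1.3

We begin with part (ii). Its first inequality holds because the middle term is the circumradius of the Gram–Schmidt box. Scale $\Lambda$ so that $\rho(B^d,\Lambda)=1$. A projection of a covering is a covering, so $\det(\pi_i\Lambda)\le\omega_{d-i+1}$ for all $i$. Minkowski's theorem gives $|\widehat{\mathbf b}_i|\le2$, which settles the case $d\le3$.

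Let $d\ge4$ and let $\tau_N$ be the $N$th largest of the numbers $|\widehat{\mathbf b}_i|$. By (2.3), for some $k$ with $N\le k\le d$,
$$\tau_N^2\le2\pi e\,k^{-(N-1)/k}\le2\pi e\,d^{-(N-1)/d}.$$
Here we used $(\log k)/k\ge(\log d)/d$ for $2\le k\le d$. Since $d/\log d\ge e$,
$$\sum_{i=1}^d|\widehat{\mathbf b}_i|^2\le2\pi e\Big(1+\frac d{\log d}\Big)\le25\frac d{\log d},$$
which proves (ii).

For part (i), apply an affine map so that the uniform distribution on $K$ has mean zero and identity covariance matrix. Then $B^d\subset K$ by Theorem 4.1 in [13]. Scale $\Lambda$ so that $\rho(K,\Lambda)=1$. Put $L=K-K$ and take an $L$-reduced basis. The covering property and the Brunn–Minkowski inequality give
$$2^{d-i+1}\det(\pi_i\Lambda)\le2^{d-i+1}\operatorname{vol}(\pi_iK)\le\operatorname{vol}(\pi_iL).\tag{5.1}$$
By Minkowski's theorem, $t_i\le1$ for all $i$.

We will also use the following inequalities for an origin-symmetric convex body $A\subset\mathbb R^m$, a subspace $V$ and the orthogonal projection $A|V^\perp$:
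$$\operatorname{vol}(A)\le\operatorname{vol}(A\cap V)\operatorname{vol}(A|V^\perp)\le2^m\operatorname{vol}(A).\tag{5.2}$$
The first holds because the central section is the largest of the parallel sections. The second is due to Rogers and Shephard [18].

Call an index $i$ *long* if $|\widehat{\mathbf b}_i|>d^{1/4}$, and *short* otherwise.

**LEMMA 5.1.** *If $i_1<\dots<i_N$ are long indices and $t_{i_1},\dots,t_{i_N}\ge\tau>0$, then $\tau\le e^5d^{-N/(4d)}$.*

PROOF. Use the notation of Lemma 2.2 and put $L_0=L\cap V_{i_1-1}$. By (2.2), (5.1) and the second inequality in (5.2),
$$\tau^k\prod_{\nu=0}^N\operatorname{vol}(L_\nu)\le\operatorname{vol}(L_0)\operatorname{vol}(\pi_{i_1}L)\le2^d\operatorname{vol}(L).\tag{5.3}$$

Let $U$ be the span of $\widehat{\mathbf b}_{i_1},\dots,\widehat{\mathbf b}_{i_N}$. For $\nu\ge1$ the body $L_\nu$ contains $\pm\widehat{\mathbf b}_{i_\nu}$, because $t_{i_\nu}\le1$. It therefore contains the double cone with these apexes and base $L_\nu\cap U^\perp$. Hence
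$$\operatorname{vol}(L_\nu)\ge\frac{2d^{1/4}}{k_\nu}\operatorname{vol}(L_\nu\cap U^\perp)\ge2^{-k_\nu}d^{1/4}\operatorname{vol}(L_\nu\cap U^\perp).\tag{5.4}$$

Put $A_\nu=L\cap U^\perp\cap V_{i_{\nu+1}-1}$, so that $A_0=L_0$ and $A_N=L\cap U^\perp$. For $\nu\ge1$ we have $A_\nu\cap V_{i_\nu-1}=A_{\nu-1}$ and $\pi_{i_\nu}A_\nu\subset L_\nu\cap U^\perp$. Repeated use of the first inequality in (5.2) gives
$$\operatorname{vol}(L\cap U^\perp)\le\operatorname{vol}(L_0)\prod_{\nu=1}^N\operatorname{vol}(L_\nu\cap U^\perp).\tag{5.5}$$

The projection onto $U$ of a uniform point of $K$ has identity covariance. Its entropy is at most the Gaussian value $\frac N2\log(2\pi e)$, so the supremum of its density is at least $(2\pi e)^{-N/2}$. Every section of $K$ parallel to $U^\perp$ has a translate in $L\cap U^\perp$. Thus, by (4.2),
$$\operatorname{vol}(L\cap U^\perp)\ge(2\pi e)^{-N/2}\operatorname{vol}(K)\ge17^{-d}\operatorname{vol}(L).\tag{5.6}$$
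Combining (5.3)–(5.6) and using $\tau\le1$, we obtain $\tau^d\le\tau^k\le68^dd^{-N/4}$. Since $68<e^5$, the lemma follows. $\square$

By Lemma 5.1 and the bound $t_i\le1$,
$$\sum_{i\text{ long}}t_i\le\int_0^\infty\min\{1,e^5d^{-x/(4d)}\}\,dx=\frac{24d}{\log d}.$$
For each long index choose $\mathbf u_i\in(\mathbf b_i+V_{i-1})\cap t_iL$. The segment $[\mathbf 0,\mathbf u_i]$ lies in a translate of $t_iK$. For each short index take $\mathbf u_i=\widehat{\mathbf b}_i$. The short edges are orthogonal, so the sum of their segments lies in a ball of radius $\frac12d^{3/4}$, and hence in a translate of $\frac12d^{3/4}K$. Adding these inclusions gives
$$\beta(K,\Lambda)\le\frac{24d}{\log d}+\frac{d^{3/4}}2\le\frac{25d}{\log d}.$$
This completes the proof of Theorem 1.3.
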